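# Minimal Order of Continuous Estimators for Second-Order Systems with Square-Integrable Disturbances and Divergent Excitation

Claude

*Autonomous unpublished manuscript*

*Abstract*— The number of states needed to estimate $q$ parameters without persistency of excitation is determined for a class of single-output second-order systems. The disturbances are square integrable, and the gain of the unmeasured state is bounded above and away from zero. The parameters are then identifiable exactly when no nontrivial linear combination of the filtered regressors is square integrable. Among continuous deterministic estimators driven by the current measurements, the least order that converges under this condition is $q(q+5)/2$, when unbounded regressors are allowed. For bounded regressors at least $q(q+3)/2-1$ states are needed, and this value is exact for static linear regression. Without disturbances, convergence from an open set of initial states still needs $q(q+3)/2-2$ states. With disturbances, the order remains quadratic in $q$ even if the least eigenvalue of the information matrix eventually exceeds $t^\gamma$, for any fixed $\gamma<1/2$.

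## I. INTRODUCTION

Adaptive observers based on a filtered transformation [2] need a number of states linear in the number $q$ of parameters, provided that the regressor is *persistently exciting* (PE). Gradient schemes also tolerate some loss of PE [3]. Most designs for weaker excitation, however, carry a dynamic matrix. Examples are least squares [4], dynamic regressor extension and mixing [5], and their combination [6]. Tavan, Sabahi and Hoseinzadeh [1] compare the two kinds of design for a class of second-order systems that includes averaged DC-DC converters. Their dynamic vector gives an estimator of order $2q+1$, analyzed under PE. Their dynamic matrix $M$ gives one of order $q^2+2q$, analyzed under $\det M\notin\mathcal L_2$. This raises two questions: what is the weakest non-square-integrability condition, and is a quadratic order unavoidable under it?

Quadratic lower bounds are known for other tasks. For learners with finitely many bits, there are bounds on the memory or the number of samples needed over a finite horizon [7]–[10]. The closest result for real-valued states is due to Jenkinson Alvarez [11]: a continuous recursion that reproduces the ridge estimate exactly needs $q(q+3)/2$ coordinates. These results do not cover an asymptotic estimator with real states. Such an estimator need not reproduce any prescribed estimate, may converge arbitrarily slowly, and may discard any finite record.

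In this paper both questions are answered for square-integrable disturbances and continuous deterministic estimators (Assumption 1 and Definition 1). The weakest condition is the divergence of the information matrix of the filtered regressor, as expected from least-squares theory. The main contribution is that the least order under this condition is exactly $q(q+5)/2$, with unbounded regressors allowed. For static regression it is exactly $q(q+3)/2-1$, even with bounded regressors, so no state can be removed from constant-trace least squares. Quadratic bounds are also proved for disturbance-free estimators that converge from an open set of initial states, and for disturbed systems whose information grows at least like $t^\gamma$ with $\gamma<1/2$.

The upper bound combines the filter and the immersion and invariance implementation used in [1] with the classical constant-trace gain [12]. The lower bounds construct two fully informative trajectories, with different parameters, on which the estimates cannot have different limits. The use of the Borsuk–Ulam theorem against continuous encodings goes back at least to [13]. The splitting into positive and negative parts is adapted from the topological Radon theorem [14].

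## II. PROBLEM STATEMENT AND PRELIMINARY

Consider the class of [1] with additive disturbances,

$$\dot y=f(y,t)x+g_0(y,t)+d_0, \tag{1}$$

$$\dot x=g_1(y,t)+\varphi^\top(y,t)\theta+d_1. \tag{2}$$

The state $x\in\mathbb R$ and the constant $\theta\in\mathbb R^q$ are unknown. The measurement at time $t$ is the current value of $m=(y,f,g_0,g_1,\varphi)$. Known inputs enter through the dependence on $t$.

*Assumption 1:* The mappings $f,g_0,g_1,\varphi$ are continuous, and the trajectory exists on $\mathbb R_+$. Along it, $|f|$ is bounded above and away from zero, and $d_0,d_1\in\mathcal L_2$.

Define the filtered regressor and its information matrix by

$$\dot\mu=-|f|\mu+\varphi,\qquad G(t)=\int_0^t\mu\mu^\top ds, \tag{3}$$

where $\mu(0)=0$ is used for $G$. The excitation condition of this paper is

$$v^\top\mu\notin\mathcal L_2\quad\text{for every }v\ne0. \tag{4}$$

It does not depend on $\mu(0)$. It is equivalent to $\lambda_{\min}(G(t))\to\infty$, because the compact sets $\{|v|=1:v^\top G(t)v\le c\}$ decrease with $t$.

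*Definition 1:* An *estimator of order $n$* is a system

$$\dot\xi=F(t,\xi,m),\qquad\hat\theta=H(t,\xi,m), \tag{5}$$

on an open subset of $\mathbb R^n$, with $F,H$ continuous and $F$ locally Lipschitz in $\xi$. The same $F,H$ serve all trajectories. The estimator *converges* on a trajectory, from a given initial state, if its solution exists on $\mathbb R_+$ and $\hat\theta\to\theta$.

Two standard facts are used.

- A solution of (5) on a compact interval persists under small changes of its initial or final state and small uniform changes of $m$, and depends continuously on them [15].
- If $E$ is a finite-dimensional normed space with $\dim E>n$, every continuous map from its unit sphere to $\mathbb R^n$ takes equal values at some pair $Z,-Z$. This is the Borsuk–Ulam theorem [16].

For a symmetric matrix $W$, the spectral norm is $\|W\|$, and $W_+$ is obtained by setting the negative eigenvalues to zero. The map $W\mapsto W_+$ is continuous. The $\mathcal L_2$ norm of a signal over its interval of definition is $\|\cdot\|_2$.

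For comparison, the dynamic matrix of [1] obeys

$$\dot M^\top=-c(t)(I_q+B)M^\top+\iota\varphi^\top, \tag{6}$$

where $B=B^\top>0$, $\iota=\mathrm{col}(1,\dots,1)$, and $c(t)>0$ is a scalar gain.

*Proposition 1:* Suppose that a trajectory satisfies Assumption 1 and violates (4). Then another trajectory satisfying Assumption 1 has the same measurements and a different parameter. If, in addition, $\varphi$ is bounded and $c$ is bounded above and away from zero, then $\det M\in\mathcal L_2$.

*Proof 1:* Let $v^\top\mu\in\mathcal L_2$ with $|v|=1$. Equations (1), (2) hold with the same $y$ when $(\theta,x,d_0,d_1)$ is replaced by

$$(\theta+v,\ x+v^\top\mu,\ d_0-fv^\top\mu,\ d_1-|f|v^\top\mu).$$

For the second claim, $r=M^\top v-\iota\mu^\top v$ satisfies

$$\dot r=-c(I_q+B)r+\big(|f|I_q-c(I_q+B)\big)\iota\mu^\top v.$$

Hence $r$ and $M^\top v$ are in $\mathcal L_2$. Since $M$ is bounded and $|\det M|\le\|M\|^{q-1}|M^\top v|$, the claim follows. ∎

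## III. ESTIMATOR DESIGN AND MINIMAL ORDER

An estimator that converges under (4) is designed first. The remaining subsections bound the order of any estimator from below.

### A. Filtered Transformation with a Constant-Trace Matrix

Let $\sigma=\mathrm{sgn}(f)$, which is constant along a trajectory. Complete the filter (3) with

$$\begin{aligned}
\dot P&=|f|\big(|P\mu|^2P-P\mu\mu^\top P\big),\\
\dot\zeta_1&=-|f|(\zeta_1+\sigma y)+g_1-\sigma g_0,\\
\dot\zeta_2&=-P\mu(|f|\hat x+\sigma g_0)-\sigma(\dot P\mu+P\dot\mu)y,\\
\hat\theta&=\zeta_2+\sigma P\mu y,\qquad \hat x=\zeta_1+\sigma y+\mu^\top\hat\theta.
\end{aligned} \tag{7}$$

Here $P$ is positive definite with unit trace, and $\dot P,\dot\mu$ stand for their right-hand sides. The states $\mu,\zeta_1,\zeta_2,P$ have total dimension

$$q+1+q+\left(\tfrac12q(q+1)-1\right)=\tfrac12q(q+5).$$

The errors $z_1=x-\zeta_1-\sigma y-\mu^\top\theta$ and $z_2=\hat\theta-\theta$ obey

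$$\dot z_1=-|f|z_1+d_1-\sigma d_0,\qquad \dot z_2=P\psi(\varpi-\psi^\top z_2), \tag{8}$$

where $\psi=|f|^{1/2}\mu$ and $\varpi=|f|^{1/2}z_1+\sigma|f|^{-1/2}d_0$.

*Proposition 2:* Under Assumption 1 and (4), the estimator (3), (7) converges from every initial state. If $\varphi$ is bounded, then also $\hat x-x\to0$.

*Proof 2:* Put $\lambda=|P\psi|^2$ and $R=P^{-1}$. Then

$$\tfrac{d}{dt}\mathrm{tr}P=\lambda(\mathrm{tr}P-1),\qquad\dot R=\psi\psi^\top-\lambda R.$$

Thus the trace stays equal to one and $R$ is bounded on bounded intervals, so the solution exists on $\mathbb R_+$. Moreover, $R\ge I_q$ and $\lambda_{\min}(R)\le q$.

If $\lambda$ were integrable, the inequality

$$R(t)\ge \exp\Big(-\int_0^\infty\lambda\,ds\Big)\int_0^t\psi\psi^\top ds$$

and (4) would give $\lambda_{\min}(R)\to\infty$. Therefore $\int_0^\infty\lambda\,ds=\infty$.

By (8), $z_1\in\mathcal L_2$, $z_1\to0$ and $\varpi\in\mathcal L_2$. The function $V=z_2^\top Rz_2$ satisfies

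$$\dot V=-\lambda V-(\psi^\top z_2)^2+2\varpi\psi^\top z_2\le-\lambda V+\varpi^2.$$

Variation of constants and dominated convergence give $V\to0$, hence $z_2\to0$. The last claim follows from $x-\hat x=z_1-\mu^\top z_2$. ∎

*Remark 1:* Freezing $P$ reduces the order to $2q+1$. If $\mu$ is bounded and PE, the unforced system (8) is then exponentially stable [17], so convergence is retained.

### B. Two Signals That Lead to the Same Estimator State

A *test signal* is a smooth function $\omega=(\nu,\mu)$ with values in $\mathbb R\times\mathbb R^q$ and zero initial value. Each value is identified with the affine function $\theta\mapsto\omega[\theta]=\nu+\mu^\top\theta$. For every $\theta$, a trajectory of (1), (2) is given by

$$f=1,\quad g_0=y=0,\quad(g_1,\varphi)=\dot\omega+\omega,\quad x=\omega[\theta],\quad d_0=d_1=-x. \tag{9}$$

Its filtered regressor is $\mu$, and Assumption 1 holds exactly when $\omega[\theta]\in\mathcal L_2$. The estimator sees only $\dot\omega+\omega$, which is called the *input* of $\omega$.

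Fix a smooth $\chi$ with compact support in $(0,1)$ and $\|\chi\|_2=1$. A *pulse* is a signal $\chi(t-t_0)\ell$, where $\ell$ is a fixed affine function. A *pulse train* consists of pulses on non-overlapping unit intervals. If their coefficients are bounded, then so is $\varphi$.

Let $\mathcal A$ be a vector-valued affine function of $\theta$. The *block* of $\mathcal A$ with $N$ repetitions is the pulse train that runs $N$ times through the components of $N^{-1/2}\mathcal A$. Over this block,

$$\|\omega[\theta]\|_2=|\mathcal A(\theta)|,\qquad\|v^\top\mu\|_2=|\mathcal A(v)-\mathcal A(0)|. \tag{10}$$

A large $N$ makes the coefficients small without changing (10).

The blocks are drawn from the following family. Use coordinates $(\alpha,\beta)\in\mathbb R\times\mathbb R^{q-1}$, and let $\mathcal B=\{|\alpha|\le1,\ |\beta|\le2\}$. Let $E$ be the space of tuples $Z=(u_0,u_1,W,\tau,\ell)$, where

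- $u_0,u_1\in\mathbb R^{q-1}$ and $\tau\in\mathbb R$;
- $W$ is a symmetric matrix of size $q-1$;
- $\ell$ is a scalar affine function of $(\alpha,\beta)$.

Write $h=\max(|u_0|,|u_1|)$, and give $E$ the norm $\max(h,\|W\|,|\tau|,\max_{\mathcal B}|\ell|)$. Let $E_1=\{\ell=0\}$ and $E_2=\{\ell=0,\ \tau=0\}$. Then

$$\dim E=\frac{q(q+5)}2,\qquad\dim E_1=\frac{q(q+3)}2-1,\qquad\dim E_2=\frac{q(q+3)}2-2. \tag{11}$$

For $0\le\kappa\le1/2$, define

$$\mathcal A_Z(\alpha,\beta)=\begin{bmatrix}(W+hI)_+(\beta-u_0-\alpha u_1)\\ \tau_+(1-\kappa\alpha)\end{bmatrix},\qquad\rho_Z=\big(|\mathcal A_Z|^2+\ell^2\big)^{1/2}. \tag{12}$$

If $\kappa>0$, then $\mathcal A_Z$ vanishes at $a_Z=(1/\kappa,\ u_0+u_1/\kappa)$. For unit $Z$, one has $\rho_Z\le9$ on $\mathcal B$.

*Lemma 1:* In both statements below, $Z$ is any unit vector of $E$, $\kappa$ is any number in $[0,1/2]$, and $Z$ may first be replaced by $-Z$.

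(i) There is $b'\in\mathcal B$ with $\mathcal A_{-Z}(b')=0$ and $\rho_Z(b')>0$. If $Z\in E_2$, one can have $\rho_Z(b')\ge1$.

(ii) For every $\varepsilon>0$ there is $\delta(\varepsilon)>0$, independent of $Z$ and $\kappa$, such that some $b'\in\mathcal B$ satisfies

$$\rho_Z(b')\ge\delta(\varepsilon),\qquad|\mathcal A_{-Z}(b')|\le\varepsilon\rho_Z(b'). \tag{13}$$

*Proof of Lemma 1:* For (i), there are four cases. In each, $\mathcal A_{-Z}(b')=0$ follows by substitution.

1. If $\tau\ne0$, choose the sign with $\tau>0$ and take $b'=(0,-u_0)$. Then $\rho_Z(b')\ge\tau$.

2. If $\tau=0$, $W\ne0$ and $\|W\|\ge h$, choose the sign so that $We=\|W\|e$ for a unit vector $e$. Then $(-W+hI)_+e=0$. Consider the two points $b'=(0,-u_0\pm e)$. The values of $\mathcal A_Z$ there are at distance $2(\|W\|+h)$, so one of them has $\rho_Z(b')\ge\|W\|$.

3. If $\tau=0$ and $\|W\|<h$, both matrices $hI\pm W$ are positive definite. Choose $\alpha=\pm1$ so that $u=u_0+\alpha u_1$ has $|u|\ge h$. Since $(hI+W)u+(hI-W)u=2hu$, the sign of $Z$ can be chosen so that $|(hI+W)u|\ge h^2$. Then $b'=(\alpha,-u)$ gives $\rho_Z(b')\ge2h^2$.

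4. Otherwise $\mathcal A_{\pm Z}=0$ and $\ell\ne0$. Take any $b'\in\mathcal B$ with $\ell(b')\ne0$.

A unit vector of $E_2$ falls under case 2 with $\|W\|=1$, or under case 3 with $h=1$. This proves (i).

For (ii), keep the sign and the point supplied by (i) at $(Z,\kappa)$. On a neighborhood of $(Z,\kappa)$, they satisfy (13) with some positive lower bound. Finitely many such neighborhoods cover the compact set of pairs $(Z,\kappa)$. Take the least of their bounds. ∎

The next lemma describes one *round*. The first signal supplies evidence against the parameter of the second, yet the estimator ends in the same state under both. The amount of evidence stays bounded below, however little the two parameters are allowed to move.

*Lemma 2:* Let $n<\dim E$. Suppose that (5) has a solution on $[T,\infty)$ from the state $\xi_T$ for every test signal that vanishes up to time $T$. Let $a\ne b$ in $\mathbb R^q$, and let $\varepsilon,\eta>0$.

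Then there are a time $T'\ge T+1$, distinct points $a',b'$ within $\eta$ of $a,b$, a number $\rho\in[\delta(\varepsilon),9]$, and test signals $\omega^a,\omega^b$ on $[T,T']$ with the following properties.

(i) Both signals vanish near $T$, their inputs vanish near $T'$, and they steer $\xi_T$ to the same state at $T'$.

(ii) They satisfy

$$\|\omega^a[a']\|_2\le\eta,\qquad\|\omega^b[b']\|_2\le\varepsilon\rho+\eta,\qquad\|\omega^a[b']\|_2\ge\rho. \tag{14}$$

(iii) Each of them satisfies $|\omega(T')|\le\eta$ and, for every $v$,

$$\|v^\top\mu\|_2\ge\mathrm{dist}\big(v,\mathbb R(a'-b')\big)-\eta|v|. \tag{15}$$

If $n<\dim E_1$, both signals can be pulse trains with coefficients of norm at most one.

*Proof of Lemma 2:*

*Step 1: coordinates.* Let the columns of $Q$ be an orthonormal basis of $(a-b)^\perp$, and put

$$\theta=b+\kappa\alpha(a-b)+\kappa^2Q\beta.$$

The point $a_Z$ becomes $a+Q(\kappa^2u_0+\kappa u_1)$. Fix $\kappa\in(0,1/2]$ so small that $\mathcal B$ lies within $\eta$ of $b$, and $a_Z$ lies within $\eta$ of $a$ for all unit $Z$.

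*Step 2: equal states.* Fix $N$ so that the blocks of all $\mathcal A_Z$, for unit $Z$, have coefficients of norm at most one. Fix $0<\Delta\le1/10$ so that

$$\sqrt{2\Delta}\,\max(1,|\ell(a_Z)|)\le\eta\quad\text{for all unit }Z.$$

Let $S$ be a smooth nondecreasing step from $0$ to $1$, whose derivative has compact support in $(0,1)$.

Starting at $T$, apply the block of $\mathcal A_Z$. It ends at a time $t_0$ that does not depend on $Z$. With $s=t-t_0$, continue on $0\le s\le\Delta$ by $e^{-s}S(s/\Delta)\ell$.

The estimator state at $t_0+\Delta$ is continuous in $Z$. By the Borsuk–Ulam theorem, it has the same value at some unit vectors $Z$ and $-Z$. Label this pair and choose $b'$ as in Lemma 1(ii). Put $a'=a_Z$ and $\rho=\rho_Z(b')$. The points $a',b'$ differ in their $\alpha$-coordinates. Let $\omega^a$ follow the signal of $Z$, and $\omega^b$ that of $-Z$.

*Step 3: common correction.* Choose an affine function $\ell_0$ with $\ell_0(a')=-\ell(a')$ and $\ell_0(b')=\ell(b')$. Continue the signals by

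$$\omega^{a},\ \omega^{b}=e^{-s}\big(\pm S(s/\Delta)\ell+S(s/\Delta-1)\ell_0\big), \tag{16}$$

with the upper sign for $\omega^a$. Their inputs agree for $s\ge\Delta$, so the estimator states remain equal.

On $0\le s\le2\Delta$, one has $|\omega^a[a']|\le|\ell(a')|$ and $|\omega^b[b']|\le1$. Each therefore contributes at most $\eta$ in norm. For $s\ge2\Delta$,

$$\omega^a[a']=\omega^b[b']=0,\qquad\omega^a[b']=2e^{-s}\ell(b').$$

Continue until $s\ge1$ and both signals have magnitude at most $\eta$. The contribution to $\|\omega^a[b']\|_2^2$ is at least

$$2(e^{-0.4}-e^{-2})\ell(b')^2\ge\ell(b')^2.$$

Together with (10), (13) and $\mathcal A_Z(a')=0$, this gives (14).

*Step 4: the other directions.* Let (16) keep decaying, and add to both signals a block of $\theta\mapsto Q'^\top(\theta-b')$, where the columns of $Q'$ are an orthonormal basis of $(a'-b')^\perp$. Use enough repetitions to keep its coefficients at most one, and let $T'$ be its end. The added block vanishes at $a'$ and $b'$, so (14) is preserved. The inputs still agree. The remaining tail of (16) has $\mathcal L_2$ norm at most $\eta$, so (10) gives (15).

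If $n<\dim E_1$, use the unit sphere of $E_1$ and take $\ell_0=0$. Only pulses remain. ∎

### C. The Minimal Order

*Proposition 3:* Consider an estimator of order $n$ with one fixed initial state.

(a) If it converges on every trajectory satisfying Assumption 1 and (4), then

$$n\ge\frac{q(q+5)}2.$$

Hence the estimator (3), (7) has minimal order.

(b) If it converges on all such trajectories with bounded $\varphi$, then $n\ge q(q+3)/2-1$.

(c) Consider the static regression $Y=\mu^\top\theta+d$, with continuous measurements $m=(Y,\mu)$ and $d\in\mathcal L_2$. The least order of an estimator that converges whenever (4) holds is $q(q+3)/2-1$. This value is the same if $\mu$ is required to be bounded.

*Proof 3:* Any finite part of a test signal can be brought smoothly to zero and then continued by repeating one block of the identity map. For $\theta=0$, the resulting trajectory satisfies Assumption 1, its regressor is bounded, and $\lambda_{\min}(G(t))$ grows linearly. Thus the estimator has a solution for every test signal, as Lemma 2 requires.

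For (a), suppose that $n<\dim E$. Start at $T_0=0$ with any $a_0\ne b_0$, and apply Lemma 2 repeatedly. Round $k$ starts from the common state at $T_k$. It produces signals $\omega_k^a,\omega_k^b$, points $a_{k+1},b_{k+1}$, and a number $\rho_k$.

Group the rounds into stages $j=1,2,\dots$. In stage $j$ use $\varepsilon=2^{-j}$, and exchange the roles of $a$ and $b$ when $j$ is even. End the stage as soon as its sum of $\rho_k^2$ exceeds one. Each stage is finite because $\rho_k\ge\delta(2^{-j})$, and its sum is at most $82$.

After round $k$, choose a closed ball $\mathcal U_k$ about $(a_{k+1},b_{k+1})$ of positive radius at most $2^{-k}$. Make it so small that

- it lies inside the preceding ball and contains no pair of equal points;
- the three norms in (14) change by at most $2^{-k}$ when the pair moves from its center to any other point of it.

In round $k$ use $\eta\le2^{-k}$, small enough that the new pair lies in the interior of the preceding ball. The balls have a common point $(a,b)$, and $a\ne b$.

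For a round $k$ of stage $j$, (14) gives

$$\max\big(\|\omega_k^a[a]\|_2,\ \|\omega_k^b[b]\|_2\big)\le2^{-j}\rho_k+2^{1-k}.$$

The squares of the right-hand side are summable. On the other hand, $\|\omega_k^a[b]\|_2\ge\rho_k-2^{-k}$ in odd stages, and $\|\omega_k^b[a]\|_2\ge\rho_k-2^{-k}$ in even stages. Neither of these two sequences of norms is square summable.

Extend each signal $\omega_k$ by zero before $T_k$, and by $e^{-(t-T_{k+1})}\omega_k(T_{k+1})$ after $T_{k+1}$. Let $\omega^a$ and $\omega^b$ be the two sums. Their inputs are the concatenated inputs of the rounds. The added tails have total $\mathcal L_2$ norm at most $\sum_k2^{-k}$, so they do not affect square integrability. Hence

$$\omega^a[a],\ \omega^b[b]\in\mathcal L_2,\qquad\omega^a[b],\ \omega^b[a]\notin\mathcal L_2. \tag{17}$$

Consider the trajectories (9) given by $(\omega^a,a)$ and $(\omega^b,b)$. Both satisfy Assumption 1. By (17), both satisfy (4) for $v$ parallel to $a-b$. For any other $v$, the right-hand side of (15) tends to a positive limit as $k\to\infty$, so (4) holds again.

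The estimates must therefore tend to $a$ and $b$, respectively. But at every $T_k$ the two estimator states agree, and so do the two measurements. Since $T_k\to\infty$, this gives $a=b$, a contradiction.

For (b), repeat the argument with the pulse trains of Lemma 2.

For the lower bound in (c), use the same pulse trains with $Y=-\nu$ and $d=-\omega[\theta]$. The measurements depend continuously on $Z$, vanish between pulses, and agree on common blocks, so the proof is unchanged. For the upper bound, use $\dot{\hat\theta}=P\mu(Y-\mu^\top\hat\theta)$, with $P$ from (7) and $|f|=1$. This estimator has order $q(q+3)/2-1$, and Proof 2 applies with $\psi=\mu$ and $\varpi=d$. ∎

### D. Systems Without Disturbances

The model in [1] has no disturbances, and its estimators are designed to work from arbitrary initial errors. Tolerance of a small initial error already forces almost the same order.

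*Proposition 4:* Suppose that an estimator converges from every initial state in a nonempty open set $\Omega_0$, on every trajectory that satisfies Assumption 1 and (4) with bounded $\varphi$ and $d_0=d_1=0$. Then

$$n\ge\frac{q(q+3)}2-2.$$

*Proof 4:* Suppose that $n<\dim E_2$. A pulse train $\mu$ and a parameter $a$ determine the test signal $\theta\mapsto\mu^\top(\theta-a)$, whose trajectory (9) for the parameter $a$ has no disturbance.

The construction maintains two pulse trains $\mu^a,\mu^b$ on $[0,T_k]$, parameters $a_k\ne b_k$, and initial states $\xi_k^a,\xi_k^b\in\Omega_0$. The two disturbance-free runs reach a common state at $T_k$. Start with $T_0=0$ and equal initial states.

Keep $\mu^a$ fixed, replace $a_k$ by a nearby $a'$, and solve (5) backward from the common state. If $a'$ is close enough to $a_k$, this solution exists on $[0,T_k]$, and its initial value is as close to $\xi_k^a$ as desired. Thus every parameter near $a_k$ leads to the common state, without disturbance, from some point of $\Omega_0$. The same holds near $b_k$.

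Now perform Steps 1, 2 and 4 of Lemma 2 on the unit sphere of $E_2$, with small $\eta$. The solutions needed in Step 2 exist. Indeed, the block of $\mathcal A_Z$ continues a disturbance-free run with parameter $a_Z$, and this run can be completed by repeating a block of $\theta\mapsto\theta-a_Z$.

Use Lemma 1(i) in place of Lemma 1(ii). The new points satisfy

$$\mathcal A_Z(a_{k+1})=0,\qquad\mathcal A_{-Z}(b_{k+1})=0,\qquad|\mathcal A_Z(b_{k+1})|\ge1.$$

Backward solution supplies the new initial states, so the induction continues. By (10), $\|(a_{k+1}-b_{k+1})^\top\mu^a\|_2\ge1$ over this round. Exchange the roles of $a$ and $b$ in alternate rounds.

After round $k$, choose a closed ball of positive radius at most $2^{-k}$ about the quadruple of new parameters and initial states, inside the preceding ball. By continuity, it can be chosen so that throughout the ball

- the initial states lie in $\Omega_0$ and the parameters are distinct;
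- the norm just bounded is at least $1/2$;
- both runs exist up to $T_{k+1}$, and their estimates at that time differ by at most $2^{-k}$.

Take the next $\eta$ so small that the next quadruple is interior to this ball.

The common point of the balls gives two disturbance-free trajectories with bounded regressors and parameters $a\ne b$. Both satisfy (4): the alternating rounds cover the direction $a-b$, and (15) covers all other directions. The difference of their estimates tends to zero along $T_k$, which contradicts convergence. ∎

### E. Polynomial Growth of the Information

The information in Proof 3 may diverge very slowly. The following result shows that the quadratic order does not depend on this.

*Proposition 5:* For every $\gamma\in(0,1/2)$ there is an integer $K\ge1$, depending only on $\gamma$, with the following property. Suppose that an estimator converges from one fixed initial state on every trajectory that satisfies Assumption 1, has bounded $\varphi$, and obeys

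$$\lambda_{\min}(G(t))\ge t^\gamma\quad\text{for all large }t. \tag{18}$$

Then

$$n\ge\frac{p(p+1)}2-1,\qquad p=\left\lfloor\frac{q-1}K\right\rfloor.$$

For $\gamma<1/4$ one can take $K=1$, which gives $n\ge q(q-1)/2-1$.

*Proof 5:* Choose $\bar\gamma\in(\gamma,1/2)$, then $A>1$, and then $K$, so that

$$\bar\gamma(1+A)<1,\qquad A^K(1-A\bar\gamma)>1. \tag{19}$$

For $\gamma<1/4$, take $\bar\gamma<1/4$, $A=2$ and $K=1$. Put

$$L_k=2^{A^k},\qquad r_k=\big(L_{k+1}^{\bar\gamma}/L_k\big)^{1/2}=L_k^{(A\bar\gamma-1)/2}.$$

Below, $C$ denotes positive constants independent of $k$. One has $\sum_{i\le k}L_i\le CL_k$ and $\sum_{i\ge k}r_i\le Cr_k$.

Suppose that $n<p(p+1)/2-1$, so that $p\ge2$. Solutions exist for all test signals, as in Proof 3. Write $\theta=(\alpha,\beta)$ in the original coordinates, and select $K$ disjoint groups of $p$ coordinates of $\beta$. Let $\Pi_k$ extract group $k\bmod K$.

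Before round $k$, the two parameters are $(0,a_k)$ and $(1,b_k)$, with $a_0=b_0=0$. The affine map

$$D_k(\alpha,\beta)=\beta-(1-\alpha)a_k-\alpha b_k$$

vanishes at both. All blocks of round $k$ have $\lceil L_k\rceil$ repetitions.

First apply the block of $L_k^{1/2}W_+\Pi_kD_k$, where $W$ ranges over the symmetric $p\times p$ matrices with zero trace and $\|W\|=1$. By the Borsuk–Ulam theorem, some pair $W,-W$ leads from the common state to equal states. Assign $W$ to $\omega^a$ and $-W$ to $\omega^b$.

Let $e_\pm$ be unit eigenvectors for the largest eigenvalues of $\pm W$. Both eigenvalues are at least $1/p$, since the trace is zero. Set

$$a_{k+1}=a_k+r_k\Pi_k^\top e_-,\qquad b_{k+1}=b_k+r_k\Pi_k^\top e_+.$$

Then append to both signals the blocks of $L_k^{1/2}\Pi_kD_{k+1}$ and $L_{k+1}^{\bar\gamma/2}D_{k+1}$.

The sequences $a_k,b_k$ converge, say to $a,b$. Since $L_{k+1}^{\bar\gamma}\le L_k$, the pulse coefficients are bounded. Round $k$ ends by time $CL_k$.

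*Disturbances.* Since $W_+e_-=0$, all three blocks of $\omega^a$ in round $k$ vanish at $(0,a_{k+1})$. Also $|a-a_{k+1}|\le Cr_{k+1}$ and $|\Pi_k(a-a_{k+1})|\le Cr_{k+K}$. By (10), the round contributes at most

$$C\big(L_kr_{k+K}^2+L_{k+1}^{\bar\gamma}r_{k+1}^2\big)=C\Big(L_k^{1-A^K(1-A\bar\gamma)}+L_{k+1}^{\bar\gamma(1+A)-1}\Big)$$

to $\|\omega^a[(0,a)]\|_2^2$. This is summable by (19). The same bound holds for $\omega^b[(1,b)]$, so both trajectories satisfy Assumption 1.

*Information.* For $v=(v_0,v')$, put $u=v'-v_0(b_{k+1}-a_{k+1})$. By (10), round $k$ of $\omega^a$ adds to $v^\top Gv$ the amount

$$L_k\big|W_+\Pi_ku+v_0r_kW_+e_+\big|^2+L_k|\Pi_ku|^2+L_{k+1}^{\bar\gamma}|u|^2.$$

Use $\|W_+\|\le1$, $|W_+e_+|\ge1/p$, and the inequality $|X+X'|^2+|X|^2\ge|X'|^2/2$. The amount is then at least

$$L_{k+1}^{\bar\gamma}\Big(\frac{v_0^2}{2p^2}+|u|^2\Big)\ge C^{-1}L_{k+1}^{\bar\gamma}|v|^2.$$

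For $t$ in round $k+1$, this gives $\lambda_{\min}(G(t))\ge C^{-1}t^{\bar\gamma}$, and (18) follows. The computation for $\omega^b$ is symmetric.

The two estimates agree at the end of every round, whereas $(0,a)\ne(1,b)$. This contradicts convergence. ∎

### F. Discussion

*Remark 2:* The lower bounds allow nonlinear updates, unbounded states and arbitrary continuous gain schedules. For large $q$, they exclude every continuous design that stores only a fixed number of vectors, such as one with a diagonal gain or a gain of fixed rank.

*Remark 3:* Definition 1 does not cover randomized estimators or state-triggered jumps. Nor does it cover a design tailored to one regressor known in advance, whose gain could be computed off-line. No lower bound is claimed under the stronger condition $\det M\notin\mathcal L_2$.

*Remark 4:* For (1), (2) with bounded regressors, the lower bounds of Propositions 3(b) and 4 differ from the order of (3), (7) by $q+1$ and $q+2$. In these two cases the least order is $q^2/2+O(q)$, but its exact value is not determined. Exponents $1/2\le\gamma<1$ in (18) are also left open.

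## IV. EXAMPLE

Take the plant simulated in [1], with $f=1$ and $g_0=g_1=-y$, and let $d_0=0$. It reads

$$\mathcal Dy=\varphi^\top(t)\theta+d_1,\qquad\mathcal D=\frac{d^2}{dt^2}+\frac d{dt}+1. \tag{20}$$

### A. Lower Bounds for This Plant

Propositions 3(b), 4 and 5 remain true when convergence is demanded only on (20). Their proofs use only pulse trains. For a pulse train $\omega=(\nu,w)$, replace (9) by

$$y=-\nu,\qquad x=\dot y+y,\qquad\varphi=\mathcal Dw,\qquad d_1=-\mathcal D\omega[\theta].$$

The measurements depend continuously on the current pulse and take one fixed value between pulses. Also $\|d_1\|_2=\|\mathcal D\chi\|_2\|\omega[\theta]\|_2$. Finally, $w$ is the output of the stable filter $(s+1)/(s^2+s+1)$ driven by $\mu$, so

$$\int_0^t(v^\top w)^2ds\le Cv^\top G(t)v.$$

Thus the excitation bounds pass from $w$ to $\mu$, and the proofs apply unchanged.

### B. A Regressor Outside the Determinant Condition

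Let $q=2$ and $\varphi=\dot\mu+\mu$, where

$$\mu=\mathrm{col}\big[\cos\ln(1+t),\ \sin\ln(1+t)\big].$$

For a unit vector $v$, the signal $v^\top\mu$ is a shifted cosine of $\ln(1+t)$, so (4) holds. Take a constant gain $c>0$ in (6), and put $J=c(I_2+B)$. The matrix $X=M^\top-J^{-1}\iota\mu^\top$ satisfies

$$\dot X=-JX+(I_2-J^{-1})\iota\dot\mu^\top.$$

Since $\dot\mu\in\mathcal L_2$, also $X\in\mathcal L_2$. The bounded matrix $M$ thus differs from a rank-one matrix by a square-integrable term. Hence $\det M\in\mathcal L_2$ for every such $c$ and $B$. Nevertheless, the estimator (3), (7) recovers both $x$ and $\theta$ with seven states.

## V. CONCLUSION

For the class (1), (2) under Assumption 1, condition (4) is necessary and sufficient for identifiability. A continuous deterministic estimator that converges under it, for bounded and unbounded regressors alike, needs $q(q+5)/2$ states. A vector filter with a constant-trace matrix attains this order. A quadratic order is still needed for bounded regressors, for disturbance-free systems with an open set of initial estimator states, and for disturbed systems with information growth $t^\gamma$, $\gamma<1/2$.
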